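\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Notation}{Notation}
\newtheorem{Construction}{Construction}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\ov}[1]{\overline{#1}}
\DeclareMathOperator{\ori}{or}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\BAR}{Bar}
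\DeclareMathOperator{\Sym}{Sym}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}

\title{Rational Betti numbers of the spaces of\\ minimal real linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal real linear switched systems of a given dimension, taken up to isomorphism, form a manifold. This manifold also parametrizes the sufficiently long sequences of Markov parameters which satisfy the rank condition of partial-realization theory with that rank. We compute all its rational Betti numbers, for unconstrained switching and any finite numbers of modes, states, inputs, outputs and initial states. For one mode the result is a product formula for the space of real strictly proper transfer matrices of fixed McMillan degree. As a function of the state dimension, the sum of the Betti numbers grows at most polynomially for one mode and at least exponentially for two or more modes. Torsion in the cohomology is not determined.
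\end{abstract}

\section{Introduction}

\head{The main objective of the paper}
Petreczky and van Schuppen \cite{PvS} showed that a minimal linear switched system can be recovered from a finite Hankel matrix. They proposed using this result to study the geometry and topology of the space of all such systems. We determine the rational cohomology groups of that space.

\head{The class of linear switched systems}
A linear switched system (LSS) consists of $D$ linear systems on a common real state-space. An external signal selects the active one, and all switching signals are allowed. Finitely many initial states may be prescribed. We write $\M_n$ for the space of minimal systems of dimension $n$, up to change of basis.

\head{Motivation}
Parametric identification at order $n$ is a search over $\M_n$. The cohomology of $\M_n$ obstructs global parametrizations and forces critical points of cost functions. For linear systems these observations led to a long line of work, beginning with Brockett \cite{Br1,Br2} and Hazewinkel \cite{Haz}. Its most complete results are for complex coefficients, whereas the systems to be identified are real.

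\head{Contribution of the paper}
\vspace{-\baselineskip}
\begin{itemize}
\item \textbf{Betti numbers for LSSs.} Theorem \ref{thm:main} gives an explicit generating function for the rational Betti numbers of $\M_n$, for all $n$ and all $D\ge2$.
\item \textbf{Betti numbers for multivariable linear systems.} Theorem \ref{thm:lin} does the same for $D=1$, where the generating function is a finite product.
\item \textbf{Growth.} By Corollary \ref{cor:growth}, adding a second mode changes the growth of the total Betti number from at most polynomial to at least exponential.
\end{itemize}

\head{Shuffle algebra approach}
We identify $\M_n$ with a space of balanced realizations. We then replace the balancing equation by conditions which become linear once two commuting symmetric matrices are fixed. The joint spectrum of these matrices is a configuration of points in a half-plane, and this leads to an explicit complex of polynomials. Points of even multiplicity combine according to a shuffle algebra whose structure is known. Collisions of points of odd multiplicity contribute zero, and this makes the complex computable.

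\head{Related work}
For real scalar transfer functions, Brockett \cite{Br1} found the $n+1$ components of $\M_n$, and Segal \cite{Seg} identified their homotopy types with those of spaces of complex rational functions. The homology in the complex case was computed by Cohen, Cohen, Mann and Milgram \cite{CCMM}, and for transfer matrices by Mann and Milgram \cite{MM}. Real linear systems with one input or one output are tuples of polynomials without a common root; for these see \cite{KY}. Helmke \cite{Hel1} studied spaces of reachable linear systems.

For several state matrices, the moduli space was considered by Sontag \cite{Son}. Reineke \cite{Rei} found a cell decomposition when only reachability is imposed, and Franzen \cite{Fra} related the cohomology of these complex varieties to the shuffle algebra. Irreducible representations of quivers, which include minimal systems, were counted over finite fields in \cite{MR}. Gant and Williams \cite{GW} computed part of the rational cohomology for irreducible tuples of complex $2\times2$ matrices. We know of no earlier determination of all Betti numbers of the real spaces $\M_n$ for $D\ge2$, or for $D=1$ with several inputs and several outputs.

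The proof borrows the following tools and ideas. The shuffle algebra is due to Kontsevich and Soibelman \cite{KS}, and we use Efimov's theorem \cite{Ef} on its structure. Balancing by norm minimization comes from \cite{RS,Hel2}. Replacing quadratic equations by a family of inequalities is Agrachev's method, see \cite{AL}. Resolutions by cones go back to Vassiliev \cite{Vas}. We also use the cells of Fox and Neuwirth \cite{FN} and the Thom forms of Mathai and Quillen \cite{MQ}. Lemma \ref{lem:free} adapts an argument of Atiyah and Bott \cite{AB} and Duflot \cite{Duf}. That even-dimensional real objects often behave like complex ones with doubled degrees is a known principle \cite{FM}.

\head{Outline of the paper}
Section \ref{sec:info} states the problem and Section \ref{sec:num} gives examples. Section \ref{sec:lss} defines $\M_n$. The results are stated in Section \ref{sec:main}, proved in Section \ref{sec:proof} and discussed in Section \ref{sec:concl}. Appendix \ref{app} contains what we need about the shuffle algebra.

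\section{Informal problem formulation}\label{sec:info}

The Markov parameters of an LSS are matrices $S(w)$ indexed by words $w$ in the modes. Their size $b\times a$ is determined by the numbers of modes, inputs, outputs and initial states. Let $H_{K,L}$ be the block matrix with entries $S(wv)$, where $|v|\le K$ and $|w|\le L$. The partial-realization algorithms of \cite{PvS} return a minimal system of dimension $n$ when
\begin{equation}\label{eq:rank}
\rank H_{N,N}=\rank H_{N+1,N}=\rank H_{N,N+1}=n .
\end{equation}
For large $N$, the set of all data satisfying \eqref{eq:rank} is homeomorphic to $\M_n$.

\begin{Problem}
Compute the Poincar\'e polynomial $\pi_n(z)=\sum_i\dim H^i(\M_n;\mathbb{Q})\,z^i$.
\end{Problem}

A decomposition of $\M_n$ into simple pieces does not solve this problem by itself, since the connecting maps between the pieces need not vanish. Moreover, the Hodge-theoretic arguments which control such maps for complex varieties are not available.

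\section{Numerical example}\label{sec:num}

The example in \cite[Section 3]{PvS} has two modes, one input, one output, two initial states and minimal dimension $4$. It is a point of a manifold $\M_4$ of dimension $40$. For systems of this format, Theorem \ref{thm:main} gives
\begin{align*}
\pi_1&=1+z+z^3+z^4,\\
\pi_2&=1+z^6+2z^7+z^9+z^{10},\\
\pi_3&=1+z^4+3z^5+z^6+2z^7+2z^8+z^9+z^{10}+2z^{11}+2z^{12}\\
&\qquad+2z^{14}+2z^{15}+z^{16}+2z^{17}+z^{18},\\
\pi_4&=1+z^4+z^{11}+2z^{15}+z^{18}+z^{19}+z^{22}+z^{10}\pi_3+(z^{22}+z^{23})\pi_1 .
\end{align*}

Small cases can be checked directly. The space $\M_1$ is homotopy equivalent to the space of $b\times a$ matrices of rank one, hence to $(S^{a-1}\times S^{b-1})/\pm1$. Next take $a=b=1$ and $n=2$, and cut $\M_2$ along the hypersurface where the Markov parameter of the empty word vanishes. Each side is homotopy equivalent to $(S^{D-1}\times S^{D-1})/\pm1$. The hypersurface is homotopy equivalent to $S^{D-1}$, and it is attached to the two sides by $v\mapsto(v,\pm v)$. The Mayer--Vietoris sequence gives $1+3z+2z^2$ for $D=2$ and $1+z^3+2z^4$ for $D=3$. Both agree with Theorem \ref{thm:main}.

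\section{Linear switched systems and their realization theory}\label{sec:lss}

Consider an LSS
\[
\dot x=A_{q(t)}x+B_{q(t)}u,\qquad y=C_{q(t)}x,\qquad q(t)\in\{1,\dots,D\},
\]
with $x\in\R^n$, $u\in\R^{n_u}$, $y\in\R^{n_y}$, and with initial states indexed by a finite set $\Phi$. Place the matrices $B_q$ and the initial states side by side in a matrix $B$, and stack the $C_q$ in a matrix $C$. We obtain a \emph{representation}
\[
r=(A_1,\dots,A_D,B,C),\qquad B\in\R^{n\times a},\quad C\in\R^{b\times n},
\]
with $a=Dn_u+|\Phi|$ and $b=Dn_y$. From now on $D$, $a$ and $b$ are arbitrary positive integers, and $\delta=D-1$.

The Markov parameters of $r$ are $S(q_1\cdots q_k)=CA_{q_k}\cdots A_{q_1}B$. A subspace is \emph{invariant} if all $A_q$ preserve it. The representation is \emph{minimal} if no proper invariant subspace contains the image of $B$ and no non-zero invariant subspace lies in $\ker C$. This is equivalent to minimality of the LSS realization. Minimal representations with equal Markov parameters differ by a unique change of basis. See \cite[Sections 5 and 7.1, Appendix A]{PvS}.

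\begin{Definition}[Space of minimal systems]
$\M_n$ is the quotient of the set of minimal representations of dimension $n$ by $GL_n(\R)$. In particular, $\M_0$ is a point.
\end{Definition}

Let $N\ge\max(1,n-1)$. By \cite[Appendix B]{PvS}, the Markov parameters of order at most $2N+1$ define a bijection from $\M_n$ onto the set of data satisfying \eqref{eq:rank}. Where a fixed $n\times n$ minor of $H_{N,N}$ is non-zero, the realization algorithm is a rational map. So this bijection is a homeomorphism onto a semialgebraic set, and the minimal representations form a principal bundle over $\M_n$. Hence $\M_n$ is a manifold with finite-dimensional cohomology, of dimension
\[
d_n=\delta n^2+(a+b)n .
\]
An element $g\in GL_n(\R)$ acts with determinant $(\det g)^{a-b}$ on representations and with determinant $1$ on its Lie algebra. The orientation character of $\M_n$ is therefore $\chi=(\operatorname{sign}\det)^{a+b}$, and Poincar\'e duality gives
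\begin{equation}\label{eq:PD}
z^{-d_n}\pi_n(z)=\sum_j\dim H^j_c(\M_n;\chi)\,z^{-j}.
\end{equation}
Transposition interchanges $a$ and $b$, so \emph{we assume $a\le b$ throughout}.

\section{Main results of the paper}\label{sec:main}

\subsection{The generating series}

We work with power series in $t$ whose coefficients are Laurent series in $z^{1/2}$.

\begin{Notation}
For an integer $c$, let $\ov c\in\{0,1\}$ be its parity. Put $\iota_k(c)=1$ if $\delta(k-1)+c$ is even, and $\iota_k(c)=0$ otherwise. For a series $f$, let $\Theta_k f$ be $z^{-\delta k^2/2}$ times the coefficient of $t^k$ in $f$.
\end{Notation}

Put $\epsilon_m=(-1)^{\delta m}$. Define a series $F$ and, recursively in $m$, integers $w_{m,j}$ by
\begin{equation}\label{eq:F}
F(t)=\sum_{m\ge0}\frac{z^{-2\delta m^2}\,t^m}{(1-z^4)(1-z^8)\cdots(1-z^{4m})}
=\prod_{m\ge1}\prod_{j}(1-\epsilon_mz^jt^m)^{-\epsilon_mw_{m,j}} .
\end{equation}
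Then set
\begin{equation}\label{eq:TJ}
T(t)=\prod_{m\ge1}\prod_j(1+\epsilon_mz^{j-1}t^m)^{\epsilon_mw_{m,j}},
\qquad
J(t)=z^{-1-\delta/2}\,t\,\frac{F(z^{-2\delta}t^2)}{F(z^{2\ov\delta}t^2)} .
\end{equation}
Finally, define three series $K^0$, $K^1$ and $U$ by their coefficients of $t^k$:
\begin{align}
K^0_k&=\Theta_k\,T\big(z^{2\,\ov{a+b}}\,t^2\big),\label{eq:K0}\\
K^1_k&=\iota_k(a+b)\,\Theta_k\left[T\big(z^{2\ov\delta}t^2\big)\,\frac{J(t)}{1-J(t)}\right],\label{eq:K1}\\
U_k&=\Theta_k\Bigg[\frac{T\big(z^{2\,\ov{\delta k+b}-2a}t^2\big)}{F\big(z^{2\,\ov{\delta k+a}-2b}t^2\big)}\notag\\
&\qquad\qquad\times
\frac{F\big(z^{2\,\ov{\delta k}-2a-2b}t^2\big)+\iota_k(0)\,z^{-\delta/2-a-b}\,t\,F\big(z^{-2\delta-2a-2b}t^2\big)}
{\big(1-\iota_k(b)J(z^{-a}t)\big)\big(1-\iota_k(a)J(z^{-b}t)\big)}\Bigg].\label{eq:U}
\end{align}

\subsection{The Betti numbers}

\begin{Theorem}[Two or more modes]\label{thm:main}
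Let $D\ge2$ and $1\le a\le b$. Then
\[
\sum_{n\ge0}z^{-d_n}\pi_n(z)\,t^n=\frac{U(t)}{K^0(t)-z^{-1}K^1(t)} .
\]
\end{Theorem}

For $D=1$, the space $\M_n$ consists of the real strictly proper $b\times a$ transfer matrices of McMillan degree $n$.

\begin{Theorem}[One mode]\label{thm:lin}
Let $D=1$ and $1\le a\le b$. Put $\iota(c)=1$ for even $c$ and $\iota(c)=0$ for odd $c$. Then
\begin{multline*}
\sum_{n\ge0}\pi_n(z)\,t^n=
\frac{\prod_{j=\lceil b/2\rceil}^{\lceil(a+b)/2\rceil-1}(1+z^{4j-1}t^2)}
{\prod_{j=0}^{\lceil a/2\rceil-1}(1-z^{4j}t^2)}\\
\times\frac{(1+t)\big(1+\iota(a+b)z^{2a+2b-3}t^2\big)}
{\big(1-\iota(a)z^{a-1}t\big)\big(1-\iota(b)z^{b-1}t\big)\big(1-\iota(a+b)z^{a+b-2}t\big)} .
\end{multline*}
\end{Theorem}

For $a=b=1$ this gives $\pi_n=(n+1)+(n-1)z$ for $n\ge1$, in agreement with \cite{Br1,Seg,CCMM}.

\begin{Corollary}[Growth]\label{cor:growth}
Fix $a$ and $b$. If $D=1$, then $\pi_n(1)$ is bounded by a polynomial in $n$. If $D\ge2$ and $m=\lfloor n/2\rfloor$, then
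\[
\pi_n(1)\ge\frac1{(D-1)m+1}\binom{Dm}{m}\ge2^{m-1}.
\]
\end{Corollary}

\section{Proof of the main results}\label{sec:proof}

We use real coefficients, which give the same Betti numbers. Let $G=O(n)$. For a locally compact $G$-space $Z$, let $\HH(Z)$ be its compactly supported equivariant cohomology with coefficients in $\chi$. This is the reduced Borel cohomology of the one-point compactification of $Z$. If $G$ acts freely, then $\HH(Z)=H_c^*(Z/G;\chi)$.

Call a locally compact space \emph{negligible} if its ordinary compactly supported cohomology vanishes. Examples are a product with a half-open interval, a closed half-space, and a non-zero closed convex cone containing no line. By the Leray spectral sequence, a space is negligible if it has a continuous map to a locally compact space with negligible fibres. Removing a negligible invariant subset which is open or closed does not change $\HH$, whatever the coefficient character.

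\subsection{Balanced representations and commuting matrices}

Let $\Sym_n$ be the space of symmetric matrices. An element $X\in\Sym_n$ acts on square matrices and on $B$, $C$ by
\[
X\cdot A=[X,A],\qquad X\cdot B=XB,\qquad X\cdot C=-CX .
\]
This action is self-adjoint for the Frobenius inner product. For a tuple $\omega$ of such matrices, let $\Pi(\omega)$ be the cone of positive semidefinite $P\in\Sym_n$ with $P\cdot\omega=0$. We call $\omega$ \emph{split} if $\Pi(\omega)\ne\{0\}$. The split tuples form a closed set. A representation $r$ is \emph{balanced} if
\[
\mu(r):=\sum_q[A_q,A_q^T]+BB^T-C^TC=0 .
\]

\begin{Lemma}\label{lem:bal}
Let $Z$ be the set of balanced representations which are not split. Then $G$ acts freely on $Z$, and $Z/G$ is homeomorphic to $\M_n$.
\end{Lemma}

\begin{proof}
If $0\ne P\in\Pi(r)$, then $\ker P$ is a proper invariant subspace containing the image of $B$, so $r$ is not minimal. Conversely, let $r$ be balanced, and let $P$ be the orthogonal projection onto a non-zero invariant subspace of $\ker C$. Then
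\[
0=\tr P\mu(r)=\sum_q\|PA_q(I-P)\|^2+\|PB\|^2 ,
\]
so $P\in\Pi(r)$. Transposition handles the other way in which minimality can fail. Thus $Z$ consists of the minimal balanced representations.

The real Kempf--Ness theorem \cite{RS} states that $\mu^{-1}(0)/G$ maps homeomorphically onto the space of closed $GL_n(\R)$-orbits. The orbit of a minimal representation is closed, because it is a fibre of the map taking $r$ to its Markov parameters. The lemma follows.
\end{proof}

Write $A_1=S+\xi$ with $S$ symmetric and $\xi$ skew-symmetric. Let $\V$ be the space of tuples $v=(A_2,\dots,A_D,B,C)$. For $X\in\Sym_n$ we have
\begin{equation}\label{eq:f}
f(S,X,\xi,v):=\tr X\mu(r)=2\tr S[X,\xi]+\langle X\cdot v,v\rangle .
\end{equation}
Let $\V_X\subseteq\V$ be the sum of the eigenspaces of $X$ with eigenvalues $\le0$. Define
\[
\W=\{(X,P,\xi,v)\ :\ [X,\xi]=0,\ v\in\V_X,\ P\in\Pi(X,\xi,v)\}.
\]
These conditions are closed, and for fixed $(X,P)$ they are linear in $(\xi,v)$.

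\begin{Proposition}\label{prop:W}
$\HH(\W)\cong H_c^*(\M_n;\chi)$.
\end{Proposition}

\begin{proof}
For $\theta\in[0,1]$ put
\[
E_\theta=\big\{(S,X,\xi,v,P)\ :\ f\le0,\ P\in\Pi\big((1-\theta)S+\theta X,\ \xi,\ v\big)\big\},
\]
and let $E=\bigcup_\theta\{\theta\}\times E_\theta$.

\emph{Step 1: $\HH(E_0)\cong\HH(E_1)$.} Fix $P$. Write $S=S'+S''$ and $X=X'+X''$, where $S',X'$ are block diagonal with respect to the eigenspaces of $P$ and $S'',X''$ are off-diagonal. The condition involving $P$ says that $P\cdot(\xi,v)=0$ and that
\[
(S'',X'')=(\theta R,(\theta-1)R)
\]
for a unique off-diagonal symmetric $R$. Since $\tr R[R,\xi]=0$ and the mixed terms vanish, $f(S,X,\xi,v)=f(S',X',\xi,v)$. So the fibre of $E$ over $P$ is the product of the $\theta$-interval with a space independent of $\theta$. Hence $E\setminus E_0$ and $E\setminus E_1$ are negligible.

\emph{Step 2: $\HH(E_0)\cong\HH(Z\times\Sym_n)$.} The part of $E_0$ where $r$ is split is negligible, because forgetting $P$ has the cones $\Pi(r)$ as fibres. On the rest $P=0$. There, the part where $\mu(r)\ne0$ is negligible, because $X$ ranges over a half-space. What remains is $Z\times\Sym_n$.

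\emph{Step 3: $\HH(E_1)\cong\HH(\W\times\Sym_n)$.} As before, remove the part where $(X,\xi,v)$ is split. Then remove the part where $[X,\xi]\ne0$, on which $S$ ranges over a half-space by \eqref{eq:f}. Now $S$ is free, and the inequality reads $\langle X\cdot v,v\rangle\le0$.

Write $v=v_-+v_+$ with $v_-\in\V_X$ and $v_+\perp\V_X$. A matrix $P$ commuting with $X$ annihilates $v$ exactly when it annihilates both components. So rescaling $v_+$ does not affect being split. For fixed $X,\xi,v_-$ and a fixed direction of $v_+\ne0$, the admissible lengths of $v_+$ form a half-open interval or the empty set. The part where $v_+\ne0$ is therefore negligible. What remains is the product of $\Sym_n$ with the non-split part of $\W$, and the split part of $\W$ is again negligible.

The three steps hold for every coefficient character. The Thom isomorphism therefore cancels the factor $\Sym_n$, and Lemma \ref{lem:bal} completes the proof.
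\end{proof}

\subsection{A complex of polynomials}

The joint spectrum of $(X,P)$ is a configuration of points $(\lambda_i,\nu_i)\in\R\times[0,\infty)$ with multiplicities $n_i$ of sum $n$. Let $\Sigma_n$ be the space of such configurations. Points with the same $\nu$ form a \emph{level}. We always count the origin as a point of level zero, possibly with multiplicity $0$. A point is \emph{even} or \emph{odd} according to its multiplicity.

Divide $\Sigma_n$ into open cells by recording, level by level, the multiplicities from left to right and the place of the origin. The dimension of a cell is the number of positive levels plus the number of points other than the origin. The faces of codimension one are of two kinds.
\begin{itemize}
\item In a \emph{collision}, two adjacent points of a level meet. One of them may be the origin.
\item In a \emph{merger}, two adjacent levels meet and their points interleave without meeting. One of the levels may be level zero.
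\end{itemize}

For a cell $\tau$ put $V_i=\R^{n_i}$ and $L_\tau=\prod_iO(V_i)$, with Lie algebra $\fl_\tau$. Put
\begin{equation}\label{eq:V}
\V_\tau=\bigoplus_{\nu_i=\nu_j,\ \lambda_i\ge\lambda_j}\Hom(V_i,V_j)^{\delta}
\ \oplus\bigoplus_{\nu_i=0,\ \lambda_i\le0}V_i^{\,a}
\ \oplus\bigoplus_{\nu_i=0,\ \lambda_i\ge0}(V_i^*)^{b}.
\end{equation}
The fibre of $\W\to\Sigma_n$ over a point of $\tau$ is $G\times_{L_\tau}Y_\tau$, where $Y_\tau=\fl_\tau\oplus\V_\tau$. A face $\sigma$ of $\tau$ comes with inclusions $L_\tau\subseteq L_\sigma$ and $\V_\tau\subseteq\V_\sigma$.

\begin{Notation}
For a compact group $L$ and a character $\psi:L\to\{\pm1\}$, let $I(L,\psi)=H^*(BL;\psi)$. This is the space of polynomials on $\fl$ which transform by $\psi$, linear functions having degree $2$. We restrict them to the Lie algebra $\ft$ of a maximal torus. We write $W_\tau$ for the Weyl group of $L_\tau$, that is, the normalizer of this torus modulo the torus. For an orthogonal $L$-module $N$, let $\ori N$ be its orientation character and $e(N)$ its Euler polynomial (Pfaffian). The latter is multiplicative, and it is zero if $N$ has an odd-dimensional summand.
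\end{Notation}

\begin{Construction}
Let $\DD_n=\bigoplus_\tau I(L_\tau,\chi\otimes\ori\V_\tau)$, the sum being over the cells of $\Sigma_n$. A polynomial $g$ in the summand $\tau$ is given the degree
\begin{equation}\label{eq:deg}
\deg g-\dim\tau-\dim\V_\tau .
\end{equation}
The differential is the sum, with incidence signs, over the faces $\sigma$ of codimension one. A collision of two odd points contributes zero. For any other face, $L_\tau$ and $L_\sigma$ have a common maximal torus, and the contribution is
\begin{equation}\label{eq:diff}
g\longmapsto\sum_{w\in W_\sigma/W_\tau}w\big(g\cdot e(\V_\sigma/\V_\tau)\big).
\end{equation}
\end{Construction}

\begin{Proposition}\label{prop:D}
$\DD_n$ is a complex, and the Hilbert series of its homology is $z^{-d_n}\pi_n(z)$.
\end{Proposition}

\begin{proof}
\emph{Step 1: a cellular model.} Let $\mathfrak a=(\R\times[0,\infty))^n$ be the set of diagonal pairs $(X,P)$, so that $\Sigma_n=\mathfrak a/S_n$. Let $\widehat\W$ be the pull-back of $\W$ to $\mathfrak a$. Then $\HH(\W)=\HH(\widehat\W)^{S_n}$. The hyperplanes $\lambda_i=\lambda_j$, $\lambda_i=0$, $\nu_i=\nu_j$, $\nu_i=0$ cut $\mathfrak a$ into relatively open convex cones $\gamma$. On each cone the centralizer $L_\gamma$ and the linear space $Y_\gamma$ of admissible $(\xi,v)$ are constant.

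The space $\widehat\W$ is glued from the pieces $\operatorname{cl}(\gamma)\times(G\times_{L_\gamma}Y_\gamma)$. The gluing maps are the proper maps $G\times_{L_\gamma}Y_\gamma\to G\times_{L_{\gamma'}}Y_{\gamma'}$, for $\gamma'$ a face of $\gamma$. Hence $\HH(\widehat\W)$ is the cohomology of the total complex of
\[
\bigoplus_\gamma\Omega_{G,c}(G\times_{L_\gamma}Y_\gamma)[-\dim\gamma].
\]
Here $\Omega_{G,c}$ is the Cartan complex of compactly supported equivariant forms with coefficients in $\chi$ \cite{GS}, and the second differential is the signed sum of the pull-backs.

\emph{Step 2: formality.} A Euclidean space $Y$ has a canonical closed $O(Y)$-equivariant Thom form $u_Y$, with Gaussian decay and coefficients in $\ori Y$ \cite{MQ}. It is multiplicative under orthogonal sums, and its restriction to the origin is $e(Y)$. Consequently
\begin{equation}\label{eq:MQ}
u_{Y_{\gamma'}}|_{Y_\gamma}=e(Y_{\gamma'}/Y_\gamma)\,u_{Y_\gamma}
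\end{equation}
holds as an identity of $L_\gamma$-equivariant forms, and not just in cohomology. Let $\Omega_{L,\mathcal S}$ denote rapidly decreasing equivariant forms. There are quasi-isomorphisms
\[
\Omega_{G,c}(G\times_{L_\gamma}Y_\gamma)\longrightarrow\Omega_{L_\gamma,\mathcal S}(Y_\gamma)\longleftarrow
\mathcal F_\gamma:=I(L_\gamma,\chi\otimes\ori Y_\gamma)\,u_{Y_\gamma}.
\]
The first is restriction to the fibre over the identity, and the second gives the Thom isomorphism. Both commute with $S_n$ and, by \eqref{eq:MQ}, with all face maps. We may therefore replace the forms by $\mathcal F_\gamma$.

The stabilizer of $\gamma$ in $S_n$ lies in $L_\gamma$, so it acts trivially on $\mathcal F_\gamma$. Thus the $\mathcal F_\gamma$ define a graded sheaf $\mathcal F$ on $\Sigma_n$, and $\HH(\W)\cong H_c^*(\Sigma_n,\mathcal F)$. This sheaf is constant on each cell $\tau$. So $\HH(\W)$ is the cohomology of the cellular complex $\mathcal C=\bigoplus_\tau\mathcal F_\tau[-\dim\tau]$. Its maps $\mathcal F_\sigma\to\mathcal F_\tau$ are restriction followed by multiplication by $e(Y_\sigma/Y_\tau)$.

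\emph{Step 3: duality.} When two odd points collide, $\fl_\sigma/\fl_\tau\cong V_i\otimes V_j$ has odd dimension, so the map is zero. Hence $\mathcal C$ is a direct sum according to the number of odd points. In one summand all the groups $L_\tau$ have the same rank $\rho$.

This summand is a bounded complex of finitely generated graded modules over $H^*(BG)$. Its cohomology is finite-dimensional by Proposition \ref{prop:W}. It is therefore unchanged, up to quasi-isomorphism, by derived local cohomology at the graded maximal ideal. Up to a shift, each term is $(\R[\ft]\otimes\chi\otimes\ori Y_\tau)^{W_\tau}$. The local cohomology of $\R[\ft]$ is concentrated in degree $\rho$, and its graded dual is $\R[\ft]\,dx_1\cdots dx_\rho$. So the dual of the cohomology is computed by a complex whose terms are the coinvariants
\[
\big(\R[\ft]\otimes\ori(\fl_\tau/\ft)\otimes\chi\otimes\ori\V_\tau\big)_{W_\tau}.
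\]
Its maps are multiplication by $e(Y_\sigma/Y_\tau)$ followed by projection. A polynomial $h$ in this complex is dual to degree $\dim\tau+\dim Y_\tau-\rho-\deg h$.

A polynomial which is anti-invariant under the Weyl group of the identity component is divisible by the product of the positive roots, that is, by $e(\fl_\tau/\ft)$. So the map $g\mapsto|W_\tau|^{-1}g\,e(\fl_\tau/\ft)$ identifies $I(L_\tau,\chi\otimes\ori\V_\tau)$ with these coinvariants. Since $e(\fl_\sigma/\fl_\tau)\,e(\fl_\tau/\ft)=e(\fl_\sigma/\ft)$, the maps become \eqref{eq:diff}. Since $\deg e(\fl_\tau/\ft)=\dim\fl_\tau-\rho$, the degrees become \eqref{eq:deg}. Now apply \eqref{eq:PD}.
\end{proof}

\subsection{The homology of one level}

We call total multiplicity \emph{weight} and record it by $t$. Let $\U$ be the complex formed by the configurations on level zero. Let $\K$ be the complex formed by the configurations on one fixed positive level, including the empty configuration. Only collisions occur in these complexes. Write $\K=\K^0\oplus\K^1$, where $\K^0$ consists of the cells without odd points.

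\begin{Lemma}\label{lem:level}
The homologies of $\K^0$, $\K^1$ and $\U$ have Hilbert series $K^0$, $K^1$ and $U$.
\end{Lemma}

\begin{proof}
Let $x_1,\dots,x_m$ be coordinates on the Lie algebra of a maximal torus of $O(2m)$ or $O(2m+1)$. Let $H_m$ be the ring of symmetric polynomials in $y_i=x_i^2$. For both groups the invariant polynomials form $H_m$. Furthermore,
\[
I(O(2m),\det)=x_1\cdots x_m\,H_m,\qquad I(O(2m+1),\det)=0 .
\]

Fix the weight $k$ of the level. Put $c_i=0$ on a positive level. On level zero put $c_i=a$, $a+b$ or $b$ according as the $i$th point is left of, at, or right of the origin. By \eqref{eq:V}, the character $\chi\otimes\ori\V_\tau$ restricts to $\det^{\alpha_i}$ on $O(V_i)$, where
\[
\alpha_i=\ov{\delta(k-n_i)+c_i+a+b},\qquad\text{and}\qquad
\dim\V_\tau=\frac{\delta k^2}2+\sum_i\Big(\frac{\delta n_i^2}2+c_in_i\Big).
\]
The term $\delta k^2/2$ is accounted for by $\Theta_k$. We distribute the other terms among the points. Summing over multiplicities, each point then carries either zero or a copy of $H=\bigoplus_mH_m$, with series
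\begin{equation}\label{eq:points}
\begin{aligned}
&F\big(z^{2\,\ov{\delta k+c_i+a+b}-2c_i}t^2\big)&&\text{if it is even},\\
&\iota_k(c_i+a+b)\,z^{-\delta/2-c_i}\,t\,F\big(z^{-2\delta-2c_i}t^2\big)&&\text{if it is odd}.
\end{aligned}
\end{equation}
Each point other than the origin also contributes $z^{-1}$ through $\dim\tau$.

Call the origin and the odd points \emph{markers}. A collision of two markers contributes zero. For two odd points this holds by construction. If an odd point reaches the origin, then its space $V_i$ is a summand of $\V_\sigma/\V_\tau$, because $a,b\ge1$. So the complex is a direct sum according to the list of markers.

In the remaining collisions some $V_i$ has even dimension $2m$. With primes on the variables of $V_j$,
\[
e(V_i\otimes V_j)=\pm(x_1\cdots x_m)^{\ov{n_j}}\prod_{p,q}(y'_q-y_p).
\]
To fix signs, orient the non-trivial part of each $V_i$ by the complex structure coming from its torus, and a tensor product of two such parts by the structure of the left point. The torus-fixed subspaces are unaffected by these collisions. Then, apart from the alternating incidence sign, the sign of a collision depends only on the two colliding points.

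It follows from \eqref{eq:diff} that two points which are not markers combine by the shuffle product of Appendix \ref{app}. When such a point $i$ meets a marker $j$, its polynomial is first multiplied by an even power of $x_1\cdots x_m$. The exponent is
\begin{equation}\label{eq:exp}
\alpha_i-\alpha_j+\delta\,\ov{n_j}+
\begin{cases}
b&\text{if $i$ reaches the origin from the left},\\
a&\text{if $i$ reaches the origin from the right},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
For a marker other than the origin, the left and right exponents are equal. For the origin, the left exponent is at least the right one, because $b+\ov{\delta k+b}\ge a+\ov{\delta k+a}$. So every marker is a bimodule as in Lemma \ref{lem:shuffle}(iii).

For markers $N_1,\dots,N_s$, our complex is the weight $k$ part of the bar complex of
\[
\R\otimes^{\mathbb L}_HN_1\otimes^{\mathbb L}_H\cdots\otimes^{\mathbb L}_HN_s\otimes^{\mathbb L}_H\R .
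\]
By Lemma \ref{lem:shuffle}, its Hilbert series is a product. There is one factor $T$, with the argument that \eqref{eq:points} assigns to the leftmost copy of $H$. Each marker contributes its own series divided by that of the copy of $H$ on its right. For an odd marker other than the origin this quotient, including the factor $z^{-1}$, is $\iota_k(c_i+a+b)J(z^{-c_i}t)$. Summing over the lists of markers gives \eqref{eq:K0}--\eqref{eq:U}.
\end{proof}

\subsection{Proofs of the results on Betti numbers}

Mergers make $\K$ a differential graded algebra and $\U$ a right module over it, with signs governed by the dimensions of cells. Reading a configuration level by level gives
\begin{equation}\label{eq:bar}
\bigoplus_n\DD_n=\BAR(\U,\K,\R).
\end{equation}
Here $\BAR(\mathcal N,\mathcal A,\mathcal N')=\bigoplus_{j\ge0}\mathcal N\otimes\mathcal A_+^{\otimes j}\otimes\mathcal N'$ is the normalized bar complex, $\mathcal A_+$ is the part of positive weight, and each factor $\mathcal A_+$ lowers the degree by one.

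Clearly $\K^0$ is a subalgebra and $\K^1$ is an ideal. Moreover,
\begin{equation}\label{eq:zero}
\U\cdot\K^1=0,\qquad\text{and}\qquad\K^1\cdot\K^1=0\quad\text{if }D\ge2 .
\end{equation}
Indeed, by \eqref{eq:V} the quotient $\V_\sigma/\V_\tau$ has an odd-dimensional summand $V_i$ in the first case and $V_i\otimes V_j$ in the second.

Put $\U_0=\U$, and let $\U_{j+1}$ be $\BAR(\U_j,\K^0,\K^1)$ with degrees lowered by one. These are right $\K^0$-modules. Let $Q^{(j)}$ be the homology of $\BAR(\U_j,\K^0,\R)$. On all these complexes, let $s_m$ act by multiplication with the $m$th elementary symmetric function of all the variables $y$. It commutes with the differentials.

\begin{Lemma}\label{lem:free}
Suppose that $Q^{(j)}$ is finite-dimensional in each weight. Then $\U_j$ is quasi-isomorphic to the free right module $Q^{(j)}\otimes\K^0$. Moreover, a non-zero homology class of $\U_j$ on which all $s_m$, $m\ge1$, act nilpotently has non-zero image in $Q^{(j)}$.
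\end{Lemma}

\begin{proof}
Replace $\U_j$ by the quasi-isomorphic module $\mathcal N^0=\BAR(\U_j,\K^0,\K^0)$. Let $\mathcal N^m$ be the submodule in which the last factor has weight at least $2m$. In total weight $n$ this filtration is finite, and
\[
H(\mathcal N^m/\mathcal N^{m+1})=Q^{(j)}_{n-2m}\otimes H(\K^0_{2m}).
\]
On this space $s_i$ acts as $1\otimes s_i$ plus terms which raise the degree in the first factor. That factor is finite-dimensional, and $s_i=0$ on $\K^0_{2m}$ for $i>m$. So $s_i$ is nilpotent for $i>m$. On the other hand, for $m\ge1$ the operator $s_m$ is injective. This follows from Lemma \ref{lem:shuffle}(ii) by looking at the lowest degree in the first factor.

Thus $s_m$ is nilpotent on the source of the connecting map
\[
H(\mathcal N^0/\mathcal N^m)\longrightarrow H(\mathcal N^m/\mathcal N^{m+1})
\]
and injective on its target. So every such map is zero, and $H(\mathcal N^0)\to Q^{(j)}$ is onto. Lift a basis of $Q^{(j)}$ to cycles. The resulting map $Q^{(j)}\otimes\K^0\to\mathcal N^0$ is a quasi-isomorphism on each quotient of the filtration, hence a quasi-isomorphism.

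Finally, the kernel of $H(\mathcal N^0)\to Q^{(j)}$ is filtered with quotients $H(\mathcal N^m/\mathcal N^{m+1})$, $m\ge1$. Some $s_m$ is injective on each of them, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:zero}, the differential of \eqref{eq:bar} preserves the number $j$ of factors from $\K^1$. The corresponding summand is $\BAR(\U_j,\K^0,\R)$. By Proposition \ref{prop:D}, each $Q^{(j)}$ is therefore finite-dimensional in each weight, and the left-hand side of the theorem is the sum of their Hilbert series $q_j$.

Lemmas \ref{lem:level} and \ref{lem:free} show that $H(\U_j)$ has series $q_jK^0$. They also show that $\BAR(\U_j,\K^0,\K^1)$ is quasi-isomorphic to $Q^{(j)}\otimes\K^1$. Hence
\[
q_0K^0=U,\qquad q_{j+1}K^0=z^{-1}q_jK^1 .
\]
Summing this geometric progression gives $\sum_jq_j=U/(K^0-z^{-1}K^1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
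Here $\delta=0$. If $a+b$ is odd, then $\K^1=0$ by \eqref{eq:points}. The preceding argument then shows that the homology of \eqref{eq:bar} has series $U/K^0$.

Let $a+b$ be even. Then $\chi$ is trivial, and positive levels do not contribute to \eqref{eq:V}. So $\K$ is the bar complex of the commutative algebra $H\otimes\R[\varepsilon]/(\varepsilon^2)$, where $\varepsilon$ stands for a point of multiplicity one. Mergers give the usual signed shuffle product of bar words.

Let $\mathcal J\subset\K$ be the bar complex of $\R[\varepsilon]/(\varepsilon^2)$. By the Eilenberg--Zilber theorem, multiplication $\K^0\otimes\mathcal J\to\K$ is a quasi-isomorphism of algebras. Since $\U\cdot\mathcal J_+=0$, the homology of \eqref{eq:bar} is $Q^{(0)}\otimes\Tor^{\mathcal J}(\R,\R)$. In particular Lemma \ref{lem:free} applies, and $Q^{(0)}$ has series $U/K^0$.

The algebra $\mathcal J$ has zero differential. It is the tensor product of the exterior algebra on $[\varepsilon]$, of weight $1$ and degree $-1$, and the polynomial algebra on $[\varepsilon|\varepsilon]$, of weight $2$ and degree $-2$. So $\Tor^{\mathcal J}(\R,\R)$ has series $(1+z^{-3}t^2)/(1-z^{-2}t)$.

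It remains to evaluate $U/K^0$. Euler's identity gives
\[
F(t)=\prod_{j\ge0}(1-z^{4j}t)^{-1},\qquad T(t)=\prod_{j\ge0}(1+z^{4j-1}t),\qquad J(t)=z^{-1}t .
\]
Substitute $z^{a+b}t$ for $t$, which removes the factor $z^{-d_n}$. Then $U/K^0$ becomes
\[
\frac{T(z^{4\lceil b/2\rceil}t^2)}{T(z^{4\lceil(a+b)/2\rceil}t^2)}\cdot
\frac{F(t^2)}{F(z^{4\lceil a/2\rceil}t^2)}\cdot
\frac{1+t}{(1-\iota(a)z^{a-1}t)(1-\iota(b)z^{b-1}t)} .
\]
The first two quotients telescope. Including the factor from $\mathcal J$ when $a+b$ is even gives the stated formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:growth}]
At $z=1$, the series of Theorem \ref{thm:lin} is a rational function with poles only at $t=\pm1$. This gives the polynomial bound.

Let $D\ge2$. Consider the homology of $\U$ in weight $n$ and cell dimension zero, where all the weight sits at the origin. There $\alpha_i=0$. The right exponent in \eqref{eq:exp} is therefore $2c$ for some $c\ge1$. By Lemma \ref{lem:shuffle}(iii), this homology has, up to a shift, the Hilbert series given by the coefficient of $t^m$ in $F(t)/F(z^{4c}t)$.

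From \eqref{eq:F} we get $F(t)-F(z^4t)=z^{-2\delta}tF(z^{-4\delta}t)$. So $R(t)=F(t)/F(z^4t)$ satisfies
\[
R(t)=1+z^{-2\delta}t\prod_{i=0}^{\delta}R(z^{-4i}t),
\]
which is a form of the equation in \cite[Theorem 1.4]{Rei}. Its coefficients are thus Laurent polynomials, and at $z=1$ we have $R=1+tR^D$. The homology in question is therefore finite-dimensional, and its dimension is the coefficient of $t^m$ in $R^c$ at $z=1$. This is at least the coefficient in $R$, namely the number $\frac1{\delta m+1}\binom{Dm}m$ of $D$-ary trees with $m$ nodes. Counting paths alone shows that this number is at least $2^{m-1}$.

All $s_i$ act nilpotently on this finite-dimensional graded space. By Lemma \ref{lem:free} it injects into $Q^{(0)}_n$, which is a direct summand of $H(\DD_n)$.
\end{proof}

\section{Discussions and conclusions}\label{sec:concl}

We have computed the rational Betti numbers of the spaces of minimal real LSSs, including the spaces of multivariable linear systems.

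\head{Systems identification}
Consider a smooth function on $\M_n$ which is proper, bounded below, and has only non-degenerate critical points. By the Morse inequalities it has at least $\dim H^i(\M_n;\mathbb Q)$ critical points of index $i$. For $D\ge2$ it thus has exponentially many critical points. They may be saddle points. Also, a criterion which stays bounded near non-minimal systems is not proper, so the statement does not apply to it.

\head{Open problems}
The proof uses characteristic zero, notably for the vanishing of Euler classes in odd dimension. It determines neither the torsion nor the ring structure. It also does not cover constrained switching, or the sets of data satisfying \eqref{eq:rank} with $N<n-1$.

\appendix
\section{The shuffle algebra}\label{app}

Let $H=\bigoplus_{m\ge0}H_m$, where $H_m=\R[y_1,\dots,y_m]^{S_m}$, and let $H_+=\bigoplus_{m\ge1}H_m$. For $g\in H_m$ and $h\in H_{m'}$ define
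\[
g*h=\sum_{I}g(y_I)\,h(y_{I^c})\prod_{i\in I,\ j\notin I}(y_j-y_i)^\delta ,
\]
where $I$ runs through the $m$-element subsets of $\{1,\dots,m+m'\}$. This is the cohomological Hall algebra of the quiver with one vertex and $D$ loops \cite{KS}. A polynomial of ordinary degree $j$ in $H_m$ is given the degree $4j-2\delta m^2$, which is twice the degree used in \cite{Ef}. The product preserves degrees, and $H$ has Hilbert series $F(t)$.

\begin{Theorem}[{Efimov \cite[Theorem 1.1]{Ef}}]\label{thm:ef}
Give $H_m$ the parity of $\delta m$. Then $H$ is a free supercommutative algebra on homogeneous generators.
\end{Theorem}

By \eqref{eq:F}, the number of generators of degree $j$ in $H_m$ is $w_{m,j}$. Suppose that the product is changed by signs depending only on $m$ and $m'$, and that it remains associative. The signs then form a $2$-cocycle on the free monoid $\mathbb N$, so they can be removed by rescaling each $H_m$. Such signs may therefore be ignored.

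\begin{Lemma}\label{lem:shuffle}
For $g\in H_m$ and an integer $c\ge0$, put $\varphi_c(g)=(y_1\cdots y_m)^cg$.
\begin{enumerate}
\item[(i)] If $\Tor_i$ has its degrees lowered by $i$, then $\Tor^H(\R,\R)$ has Hilbert series $T(t)$.
\item[(ii)] Multiplication by $y_1\cdots y_m$ is injective on the part of $\Tor^H(\R,\R)$ in $m$ variables.
\item[(iii)] Let $c'\ge c\ge0$. Let $N$ be an $H$-bimodule with underlying space $H$ and actions
\[
g\cdot h=\pm\,\varphi_{c'}(g)*h,\qquad h\cdot g=\pm\,h*\varphi_c(g),
\]
where the signs depend only on the numbers of variables. Then $N$ is a free right module, $H_+N\subseteq NH_+$, and $N/NH_+$ has Hilbert series $F(t)/F(z^{4c}t)$. For bimodules $N_1,\dots,N_s$ of this kind, the homology of $\R\otimes^{\mathbb L}_HN_1\otimes^{\mathbb L}_H\cdots\otimes^{\mathbb L}_HN_s\otimes^{\mathbb L}_H\R$ is
\[
\Tor^H(\R,\R)\otimes(N_1/N_1H_+)\otimes\cdots\otimes(N_s/N_sH_+).
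\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) This follows from Theorem \ref{thm:ef} and the K\"unneth formula. A polynomial generator contributes $1+z^{j-1}t^m$, and an exterior generator contributes $(1-z^{j-1}t^m)^{-1}$.

(ii) The relevant part of the bar complex consists of partially symmetric polynomials in $y_1,\dots,y_m$. Its differential is linear over $H_m$ and commutes with simultaneous translation of the variables. So the complex equals $\mathcal C'\otimes\R[\eta]$, where $\eta$ is the mean of the $y_i$ and $\mathcal C'$ is the translation-invariant subcomplex. The product $\prod_i(\eta+(y_i-\eta))$ is monic in $\eta$, and its coefficients are symmetric and translation-invariant. It therefore acts injectively on $H(\mathcal C')\otimes\R[\eta]$.

(iii) The map $\varphi_c$ is an algebra endomorphism. By (ii) it is injective on $\Tor_1=H_+/H_+^2$. So it sends a set of free generators to part of another set of free generators. Hence $H$ is a free module through $\varphi_c$, with generators counted by $F(t)/F(z^{4c}t)$. The signs do not change the subspace $NH_+$. Lifting a basis of $N/NH_+$ gives a surjection $(N/NH_+)\otimes H\to N$, which is an isomorphism because the Hilbert series agree.

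Next, $\varphi_{c'}(g)*h=\pm\,h*\varphi_c(\varphi_{c'-c}(g))$. Thus $H_+N\subseteq NH_+$. It follows that $N\otimes^{\mathbb L}_H\R=N/NH_+$ is a left module on which $H_+$ acts by zero. Applying this to $N_s,\dots,N_1$ in turn proves the last assertion.
\end{proof}

\end{document}
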